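\documentclass{amsart}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
 \newtheorem{theorem}{Theorem}[section]
 \newtheorem{lemma}{Lemma}[section]
 \newtheorem{corollary}{Corollary}[section]
 \newtheorem{conjecture}{Conjecture}[section]
\numberwithin{equation}{section}

\newcommand{\mbbZ}{\mathbb{Z}}
\newcommand{\mbbR}{\mathbb{R}}
\newcommand{\mcC}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title[Samuels' and Feige's inequalities for unimodal variables]{On the inequalities of Samuels and Feige for unimodal random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a weighted average $Z=\sum_{i=1}^n \mu_i X_i$ of independent, non-negative, unimodal random variables of mean $1$, and denote the largest weight by $M$.
We prove that there are absolute constants $0<c<C$ with the following properties.
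For $0<\delta\le cM$, the minimum of $P(Z<1+\delta)$ is given by an explicit product formula, for every choice of the weights.
For $\delta\ge CM$, this probability is greater than $\frac12$.
Thus, if $\delta/M$ lies outside $(c,C)$, Feige's bound $\min(\frac{\delta}{\delta+M},\frac1e)$ improves to $\min(1-e^{-2\delta/M},\frac12)$, which is best possible.
The constants $c$ and $C$ are not computed, and the range between them is left open.
\end{abstract}

\maketitle

\section{Introduction}

Fix weights $\mu_1\ge\dotsb\ge\mu_n>0$ with sum $1$, and write $M=\mu_1$.
Throughout, $X_1,\dotsc,X_n$ are independent, non-negative and of mean $1$, we put $Z=\sum_i\mu_iX_i$, and $T=1+\delta$ with $\delta>0$.
The letter $U$, with or without an index, denotes a uniform variable on $[0,1]$.

Samuels \cite{Samuels} conjectured a formula for the minimum of $P(Z<T)$ when the weights are given.
Feige \cite{Feige} conjectured that
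\begin{equation}\label{Eq:Feige}
P(Z<T)\ge\min\left(\frac{\delta}{\delta+M},\frac1e\right),
\end{equation}
and proved this with $\frac1{13}$ instead of $\frac1e$.
Paulin \cite{Paulin} deduced \eqref{Eq:Feige} from Samuels' formula.
Both conjectures are now theorems.
Nie and Wei \cite{NW} settled the case $\delta=M$ of \eqref{Eq:Feige}, Fu et al.\ \cite{Fu} the case $\delta\ge M$, and Ling \cite{Ling} proved Samuels' formula, which was then refined by Han and Nie \cite{HN}.

The extremal variables in these results take only two values.
Since the time of Gauss, the standard way to exclude such examples from a Chebyshev-type inequality has been to assume unimodality, and we ask what this assumption does here.
A variable is \emph{unimodal} with mode $\theta$ if its distribution function is convex to the left of $\theta$ and concave to the right of it; an atom at $\theta$ is allowed.
By Khintchine's theorem, this means that it can be written as $\theta+UV$ with $V$ independent of $U$.
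Sums of independent unimodal variables need not be unimodal, so inequalities for a single variable do not apply to $Z$.
See \cite{DJ} for these facts.

Earlier results use stronger conditions on the shape.
The constant $\frac1e$ is known for log-concave variables, by Gr\"unbaum \cite{Grunbaum} in the continuous case and by Alqasem et al.\ \cite{AAMM} in the discrete case.
Brady \cite{Brady} gives a constant lower bound for weighted sums of integer variables with decreasing probabilities.
A theorem of Kwapie\'n \cite{Kwapien} gives $P(Z\le1)\ge\frac12$ if every $X_i$ is a convex function of a normal variable.

Our first theorem is the analogue of Samuels' formula for small $\delta/M$.
\begin{theorem}\label{Thm:small}
There is an absolute constant $c\in(0,1)$ with the following property.
Suppose that the $X_i$ are unimodal and $\delta\le cM$.
Choose $t\in(0,M)$ so that the numbers $x_i=\sqrt{\mu_i(\mu_i-t)_+}$ have sum $\delta$.
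Then
\[
P(Z<T)\ge1-\prod_{i=1}^n\frac{\mu_i-x_i}{\mu_i+x_i}.
\]
\end{theorem}
The bound is attained for every choice of the weights.
To see this, let $\mu_iX_i$ equal $\mu_i+x_i$ with probability $\frac{\mu_i-x_i}{\mu_i+x_i}$, and let it be uniform on $[0,\mu_i+x_i]$ otherwise.
Then $EX_i=1$, and $Z\ge T$ exactly when every summand takes its largest value.

For large $\delta/M$ the constant $\frac1e$ is replaced by $\frac12$, and less than unimodality is needed.
\begin{theorem}\label{Thm:large}
There are absolute constants $C,c'>0$ with the following property.
Suppose that each $X_i$ can be coupled with independent variables $U$ and $V\ge0$ so that $|\mu_iX_i-UV|\le2M$.
If $\delta\ge CM$, then
\[
P(Z<T)\ge\frac12+c'\min(\sqrt\delta,1).
\]
\end{theorem}
Unimodal variables satisfy the hypothesis.
Indeed, if $\mu_iX_i=\theta+UV$, then $V\ge-\theta$, so $\theta\le2\mu_i$ and $|\mu_iX_i-UV_+|\le2M$.
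It also holds if $\mu_iX_i$ takes values in $h\mbbZ$ with unimodal probabilities, where $0<h\le M$.
In that case the mode $\theta$ is again at most $2\mu_i$, and $(\mu_iX_i-\theta)_++hU$ has a non-increasing density.
The order $\sqrt\delta$ is correct as $\delta\to0$.
Take $\mu_i=\frac1n$, and let $\mu_iX_i$ be uniform on $[0,\delta]$ with probability $\frac2{n\delta}$ and zero otherwise.
For large $n$, the Berry--Esseen theorem gives $P(Z<T)\le\frac12+O(\sqrt\delta)$.

Since $\frac{\mu_i-x_i}{\mu_i+x_i}\le e^{-2x_i/M}$, the two theorems yield the following form of \eqref{Eq:Feige}.
\begin{corollary}\label{Cor:main}
If the $X_i$ are unimodal, and $\delta\le cM$ or $\delta\ge CM$, then
\begin{equation}\label{Eq:main}
P(Z<T)\ge\min\left(1-e^{-2\delta/M},\frac12\right).
\end{equation}
\end{corollary}
The right hand side cannot be increased for any value of $d=\delta/M$.
With equal weights and $n\to\infty$, the example after Theorem \ref{Thm:small} gives $1-(\frac{n-d}{n+d})^n\to1-e^{-2d}$, while uniform variables on $[0,2]$ give the limit $\frac12$.
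Theorem \ref{Thm:large} also shows that the median of a sum of independent non-negative unimodal variables exceeds its mean by at most $C$ times the largest individual mean.

We do not compute $c$ and $C$, and the latter comes from a compactness argument.
We have not been able to treat the range between them.
\begin{conjecture}
For unimodal $X_i$, inequality \eqref{Eq:main} holds for every $\delta>0$.
\end{conjecture}

In the proofs we rescale by $M$, and write
\begin{gather*}
Y_i=\mu_iX_i/M,\quad m_i=EY_i\le1,\quad \xi_i=Y_i-m_i,\quad S=\sum_iY_i,\\
m=ES,\quad d=\delta/M,\quad \tau=m+d,\quad Q=P(S\ge\tau).
\end{gather*}
Thus $P(Z<T)=1-Q$ and $\delta=d/m$.
Implied constants are absolute.
The lemmas are stated and proved in Section \ref{Sec:lemmas}.

\section{Proof of Theorem \ref{Thm:small}}

Divide $t$ and the $x_i$ by $M$.
Now $\sum_ix_i=d$ and $t=1-x_1^2\ge1-d^2$.
We take $d$ small, so that $\gamma=2/t\in[2,3]$.
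Put $\Lambda_*=\sum_i\log\frac{m_i+x_i}{m_i-x_i}$; we have to show that $Q\le e^{-\Lambda_*}$.
The function $y\mapsto\log\frac{m_i+y}{m_i-y}$ is convex on $[0,m_i)$.
Its derivative at $x_i$ equals $\gamma$ if $x_i>0$, and is at least $\gamma$ if $x_i=0$.
Hence
\begin{equation}\label{Eq:tangent}
\sum_i\log\frac{m_i+y_i}{m_i-y_i}\ge\Lambda_*+\gamma\Bigl(\sum_iy_i-d\Bigr)\qquad(0\le y_i<m_i).
\end{equation}
In particular $\Lambda_*\le3d$, so we may assume that $P(S<\tau)\le3d$.

Let $D=E(\tau-S)_+$ and $D_+=E(S-\tau)_+=D-d$.
Lemma \ref{Lemma:moment} with $h=1$ gives
\begin{equation}\label{Eq:smallspread}
D=O(d),\qquad\sum_iE\min(\xi_i^2,|\xi_i|)=O(d).
\end{equation}

Write $Y_i=\theta_i+U_iV_i$, where all the $U_i$ and $V_i$ are independent, and let $\nu_i$ be a median of $Y_i$.
We have $P(S-Y_i+\nu_i<\tau)\le2P(S<\tau)\le\frac12$, so $E(Y_i-\nu_i)_+\le2D_+$.
Similarly, $P(Y_i\ge\nu_i)\ge\frac12$ gives $E(S-Y_i+\nu_i-\tau)_+\le2D_+$.
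By Lemma \ref{Lemma:mode} we have $|\theta_i-\nu_i|\le8D_+$, and therefore
\begin{equation}\label{Eq:mode}
E(Y_i-\theta_i)_+\le10D_+,\qquad E(S-Y_i+\theta_i-\tau)_+\le10D_+.
\end{equation}

Next we separate the long downward jumps.
Let $\eta=1/(12C_0)$, with $C_0$ from Lemma \ref{Lemma:moment}, and put
\[
B_i=\{V_i\le-\eta\},\qquad\varepsilon_i=P(B_i),\qquad\Lambda=-\sum_i\log(1-\varepsilon_i).
\]
Given a value $V_i\le-\eta$, the variable $Y_i$ is uniform on an interval of length at least $\eta$.
So $P(|\xi_i|\ge\eta/4)\ge\varepsilon_i/2$, and \eqref{Eq:smallspread} shows that $\sum_i\varepsilon_i\le\Lambda=O(d)$.
Let $Y_i^0$ be independent variables, with $Y_i^0$ distributed as $Y_i$ conditioned on the complement of $B_i$.
Put $R=\sum_iY_i^0-\tau$ and $\rho=ER_+$.

With probability $e^{-\Lambda}$ no $B_i$ occurs, and then $S-\tau$ is distributed as $R$.
On $B_i$ we have $Y_i\le\theta_i$.
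So \eqref{Eq:mode} gives $D_+\le\rho+10\Lambda D_+$, whence $D_+\le2\rho$.
Moreover $P(y-vU\ge0)\le y_+/\eta$ for $v\ge\eta$, so \eqref{Eq:mode} also gives
\begin{equation}\label{Eq:Qupper}
Q\le e^{-\Lambda}P(R\ge0)+20\Lambda\rho/\eta.
\end{equation}

We now compare the means.
Let $d_i=EY_i^0-m_i$ and $e_i=E(Y_i^0-\theta_i)_+$, so that $e_i\le20D_+\le40\rho$.
If $\varepsilon_i>0$, then $E(Y_i\mid B_i)\ge\theta_i/2\ge(EY_i^0-e_i)/2$, because $V_i\ge-\theta_i$.
Hence
\[
d_i=\varepsilon_i\bigl(EY_i^0-E(Y_i\mid B_i)\bigr)\le\frac{\varepsilon_i}2(m_i+d_i+e_i).
\]
Thus $d_i\le y_i+\varepsilon_ie_i$ for every $i$, where $y_i=m_i\varepsilon_i/(2-\varepsilon_i)$.
It follows that $ER\le\sum_iy_i-d+40\Lambda\rho$.
For these $y_i$ the left hand side of \eqref{Eq:tangent} is $\Lambda$, so $\Lambda_*\le\Lambda-\gamma ER+120\Lambda\rho$.
Using $e^x\ge1+x$ and \eqref{Eq:Qupper}, we obtain
\begin{equation}\label{Eq:gap}
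e^{-\Lambda_*}-Q\ge e^{-\Lambda}\bigl(P(R<0)+\gamma ER\bigr)-(120+20/\eta)\Lambda\rho.
\end{equation}

We claim that $P(R<0)+\gamma ER\ge\rho$.
If $\rho\ge2ER_-$, this follows from $ER\ge\rho/2$.
Otherwise apply Lemma \ref{Lemma:moment} to the centered $Y_i^0$.
We may take $h=2\eta$, since $Y_i^0-EY_i^0\ge-\eta-e_i$ and $e_i=O(d)$.
The lemma gives $ER_-\le C_0P(R<0)(ER_-+2\eta)$.
Since $P(R<0)\le e^\Lambda P(S<\tau)=O(d)$, we get
\[
ER_-\le4C_0\eta P(R<0)=\tfrac13P(R<0),
\]
which implies the claim.
As $\Lambda=O(d)$, the right hand side of \eqref{Eq:gap} is non-negative when $d$ is small enough.
This proves Theorem \ref{Thm:small}.

\section{Proof of Theorem \ref{Thm:large}}

We optimize a supposed counterexample, show that the optimizers are asymptotically normal, and then determine the sign of the error in the normal approximation.

Let $\mcC$ be the set of laws of integrable variables $Y\ge0$ that can be coupled with independent $U$ and $V\ge0$ so that $|Y-UV|\le2$.
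A \emph{system} consists of finitely many independent triples $(Y_i,U_i,V_i)$ of this kind, with $m_i=EY_i\le1$, and a threshold $\tau=m+d$ with $d>0$.
For a system put
\[
H_i(x)=P(S-Y_i+x\ge\tau),\qquad h_i(x)=H_i(x+2)-H_i(2).
\]
We call the system \emph{critical} if for every $i$ there is a $\lambda_i>0$ such that, for all $b>0$ and all $a$ in the support of $V_i$,
\begin{gather}
EH_i(bU)\le Q+\lambda_ib/2,\qquad Q\le H_i(2)+29\lambda_i,\label{Eq:crit1}\\
\int_0^bh_i\le\lambda_i\Bigl(\frac{b^2}2+30b\Bigr),\qquad\int_0^ah_i\ge\lambda_i\Bigl(\frac{a^2}2-4a\Bigr).\label{Eq:crit2}
\end{gather}
By Lemma \ref{Lemma:critical}, a system with $Q>0$ can be replaced by a critical one without decreasing $Q$ or $d$, and without increasing $m$.

Let $q(x)$ be the supremum of $Q$ over the systems with $d\ge x$.
It decreases to a limit $q_\infty$ as $x\to\infty$, and $q_\infty\ge\frac12$ by the central limit theorem.
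We shall prove the following.

\smallskip
\noindent\textbf{Claim.}
\emph{Every sequence of critical systems with $d\to\infty$ and $Q\to q_\infty$ has a subsequence along which $Q\to\frac12$ and $Q\le\frac12-\frac1{50}\sqrt{d/m}$.}
\smallskip

Such sequences exist, so the claim gives $q_\infty=\frac12$.
If the theorem were false, then for every $k\ge2$ there would be a system with $d\ge k$ and $Q>\frac12-\frac1k\min(\sqrt{d/m},1)$, and we could take it to be critical.
Since $Q\le q(k)$, we would have $Q\to q_\infty$, contradicting the claim.

So consider a sequence as in the claim.
We omit its index and pass to subsequences freely.
All estimates below are uniform in $i$.

\smallskip
\emph{Step 1: the scale.}
Since $h_i\le1$, \eqref{Eq:crit2} gives $V_i\le2/\lambda_i+8$.
Hence $\sigma_i^2=\Var Y_i$ and $\sigma^2=\Var S$ are finite.
Eventually $Q\ge\frac14$, so $d\le2\sigma$ by Chebyshev's inequality, and $\sigma\to\infty$.
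The same inequality gives $H_i(x)\ge0.99$ for $x\ge13\sigma$, so $EH_i(1300\sigma U)\ge0.98$.
On the other hand $Q\le\frac{12}{13}$ by Feige's theorem.
Thus \eqref{Eq:crit1} gives $1/\lambda_i=O(\sigma)$.
It follows that $V_i$ and $Y_i$ are $O(\sigma)$, and that $\sigma_i^2\le EY_i^2=O(\sigma)=o(\sigma^2)$.

\smallskip
\emph{Step 2: the limit law.}
The probability measures $\sigma^{-2}\sum_iE(\xi_i^2;\,V_i/\sigma\in\cdot\,)$ are supported in a fixed interval, so we may assume that they converge to a probability measure $w$.
Since $|\xi_i-U_iV_i|\le3$, for every continuous $f$ we have
\[
\sigma^{-2}\sum_iE\bigl(\xi_i^2f(\xi_i/\sigma)\bigr)\to\iint_0^13u^2f(au)\,du\,w(da).
\]
(The values $V_i\le\varepsilon\sigma$ are handled by the continuity of $f$ at $0$, and for the others the error $3$ is negligible.)
By Kolmogorov's limit theorem for triangular arrays with finite variances \cite[Section 28]{Billingsley}, $(S-m)/\sigma$ converges in law to an infinitely divisible variable $W$ with
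\begin{equation}\label{Eq:K}
K(s):=\log Ee^{sW}=s^2\int\chi(as)\,w(da),\qquad\chi(u)=3\sum_{r\ge0}\frac{u^r}{(r+3)!}.
\end{equation}
The variables $(S-Y_i-m)/\sigma$ have the same limit, because $EY_i\le1$.

The distribution function $F$ of $W$ is log-concave by Lemma \ref{Lemma:logconcave}, and $W$ has mean $0$ and variance $1$.
So $F$ is positive and continuous on a neighbourhood of $[0,\infty)$, and strictly increasing where $0<F<1$.
We may assume that $d/\sigma\to d_\infty\in[0,2]$, and then $1-F(d_\infty)=q_\infty$.
Also $1-F(d_\infty/2)\le\lim q(d/2)=q_\infty$.
This forces $d_\infty=0$, and so
\[
F(0)=1-q_\infty\le\tfrac12.
\]

\smallskip
\emph{Step 3: the limit is normal.}
Put
\[
H(x)=F(0)-F(-x),\qquad\lambda=\sup_{b>0}\frac2{b^2}\int_0^bH.
\]
Then $h_i(\sigma x)\to H(x)$ for almost every $x>0$.
Suppose that $a>0$ is a limit of points in the supports of variables $V_i/\sigma$; this holds for every positive $a\in\supp w$.
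By \eqref{Eq:crit2} the corresponding numbers $\sigma\lambda_i$ are bounded.
If $\ell$ is a limit point of them, then $\int_0^bH\le\ell b^2/2$ for all $b$, and $\int_0^aH\ge\ell a^2/2$.
Thus $\ell=\lambda$, and
\begin{equation}\label{Eq:contact}
\int_0^aH=\lambda a^2/2.
\end{equation}

Now fix $b,\varepsilon>0$.
Add to the system $N$ independent variables, each uniform on $[0,b\sigma]$ with probability $\varepsilon/N$ and zero otherwise, and keep the same $d$.
We let $N\to\infty$ so fast that their means are at most $1$.
The new system has $Q\le q(d)$.
In the limit we get $P(W+\Pi>\varepsilon b/2)\le q_\infty$, where $\Pi$ is an independent compound Poisson variable with rate $\varepsilon$ and jumps uniform on $[0,b]$.
Retaining only the first jump of $\Pi$, we find
\[
e^{-\varepsilon}F(\varepsilon b/2)+(1-e^{-\varepsilon})EF(\varepsilon b/2-bU)\ge F(0).
\]
Letting $\varepsilon\to0$ gives $EH(bU)\le F'(0+)b/2$, so $\lambda\le F'(0+)$.
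By log-concavity and the definition of $\lambda$ we have $F'(0+)\le F'(0-)\le\lambda$.
Hence $F'(0)=\lambda$.

Lemma \ref{Lemma:key} now applies.
Since $F(0)\le\frac12$, it shows that $W$ is standard normal, so $Q\to\frac12$.
Moreover $H$ is strictly concave on $[0,\infty)$, so \eqref{Eq:contact} fails for every $a>0$.
Therefore $V_i$ and $Y_i$ are $o(\sigma)$.

\smallskip
\emph{Step 4: the error in the normal approximation.}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.
Replacing $b$ by $b\sigma$ in \eqref{Eq:crit1}, passing to the limit, and then letting $b\to0$, we obtain
\begin{equation}\label{Eq:lambda}
\lambda_i\ge(\varphi(0)-o(1))/\sigma.
\end{equation}

We use Stein's method with the zero bias transformation of Goldstein and Reinert \cite{GR}.
For $\sigma_i>0$, the law of $Y_i^*$ is defined by
\begin{equation}\label{Eq:zerobias}
\sigma_i^2Ef(Y_i^*)=E\Bigl(\xi_i\int_{m_i}^{Y_i}f\Bigr).
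\end{equation}
It is absolutely continuous and supported in the convex hull of the support of $Y_i$.
Take the $Y_i^*$ and an index $I$ with $P(I=i)=\sigma_i^2/\sigma^2$, all independent of each other and of the system.
Put $\bar S=(S-m)/\sigma$ and $\bar S^*=\bar S+(Y_I^*-Y_I)/\sigma$.
Then $E\bar Sg(\bar S)=Eg'(\bar S^*)$ for Lipschitz functions $g$.

Let $\beta_i=E|\xi_i|^3$ and $\kappa=\sigma^{-2}\sum_i\beta_i$.
Let $L$ be the constant of Lemma \ref{Lemma:zerobias}, and put $z=(d-L)/\sigma$, so that $z\to0$.
That lemma and \eqref{Eq:lambda} give
\begin{equation}\label{Eq:lower}
P(\bar S^*\ge z)=\sum_i\frac{\sigma_i^2}{\sigma^2}EH_i(Y_i^*+L)\ge Q+\frac{\varphi(0)-o(1)}\sigma\Bigl(\frac25\kappa-L\Bigr).
\end{equation}
The function $g_z(y)=\Phi(\min(y,z))\,(1-\Phi(\max(y,z)))/\varphi(y)$ satisfies $g_z'(y)-yg_z(y)=1_{y\le z}-\Phi(z)$.
With $G_z(y)=yg_z(y)$ we therefore have
\begin{equation}\label{Eq:Stein}
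P(\bar S^*\ge z)=1-\Phi(z)+EG_z(\bar S^*)-EG_z(\bar S).
\end{equation}
Let $\psi(y)$ be the derivative of $y(1-\Phi(y))/\varphi(y)$; it is continuous and tends to $0$ as $y\to\infty$.
Then $G_z'(y)$ equals $(1-\Phi(z))\psi(-y)$ for $y<z$, and $\Phi(z)\psi(y)$ for $y>z$.
So $G_z'$ converges uniformly to the bounded, uniformly continuous function $G_0'$.
Furthermore
\[
\int G_0'\varphi=\int y^2g_0(y)\varphi(y)\,dy=\int_0^\infty y^2(1-\Phi(y))\,dy=\frac23\varphi(0).
\]
Both $Y_i$ and $Y_i^*$ are $o(\sigma)$ and independent of $S-Y_i$, and $(S-Y_i-m)/\sigma$ is asymptotically standard normal.
Hence
\[
EG_z(\bar S^*)-EG_z(\bar S)=\tfrac23\varphi(0)E(\bar S^*-\bar S)+o\bigl(E|\bar S^*-\bar S|\bigr).
\]
From \eqref{Eq:zerobias} we get $E|Y_i^*-m_i|=\beta_i/(2\sigma_i^2)$, while $E|\xi_i|\le\sigma_i\le\beta_i/\sigma_i^2$.
So $E(\bar S^*-\bar S)\le\kappa/(2\sigma)$ and $E|\bar S^*-\bar S|\le3\kappa/(2\sigma)$.
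Combining \eqref{Eq:lower} and \eqref{Eq:Stein}, and using $d\to\infty$, we find that eventually
\[
\frac12-Q\ge\frac{\varphi(0)}\sigma\Bigl((1-o(1))d+\Bigl(\frac25-\frac13-o(1)\Bigr)\kappa\Bigr)\ge\frac{d+\kappa}{50\sigma}.
\]
Finally $\sigma_i^4\le\beta_iE|\xi_i|\le2m_i\beta_i$, so $\sigma^2\le2m\kappa$ by the Cauchy--Schwarz inequality.
Thus $(d+\kappa)/\sigma\ge\sqrt{2d/m}$.
This proves the claim, and with it Theorem \ref{Thm:large}.

\section{The lemmas}\label{Sec:lemmas}

The first two lemmas were needed for Theorem \ref{Thm:small}.
We begin with a symmetrization estimate of a standard kind.
\begin{lemma}\label{Lemma:moment}
There is an absolute constant $C_0\ge1$ with the following property.
Let $h>0$, let $\xi_i\ge-h$ be finitely many independent centered variables with sum $\Xi$, and let $x\in\mbbR$.
Suppose that $D=E(x-\Xi)_+$ is positive and $E(\Xi-x)_+\le2D$.
Then, with $s=1/(16D+h)$,
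\[
\sum_iE\min(s^2\xi_i^2,s|\xi_i|)\le C_0sD,\qquad P(\Xi<x)\ge\frac D{C_0(D+h)}.
\]
\end{lemma}
\begin{proof}
Since $x=D-E(\Xi-x)_+$, we have $|x|\le D$ and $E|\Xi|\le4D$.
Denote independent copies by primes, and let $f_i$ and $f$ be the characteristic functions of $\xi_i-\xi_i'$ and $\Xi-\Xi'$.
For $0<u\le s$ we have $1-f(u)\le8Du\le\frac12$, so
\[
\sum_i(1-f_i(u))\le-\log f(u)\le2(1-f(u)).
\]
Divide by $u^2$ and integrate over $(0,s)$.
The right hand side contributes at most $\pi E|\Xi-\Xi'|\le8\pi D$.
The function $\omega(y)=\sqrt{1+y^2}-1$ is convex and comparable to $\min(y^2,|y|)$, and $\omega(sy)$ is comparable to $s\int_0^s(1-\cos uy)u^{-2}\,du$.
So Jensen's inequality gives $\sum_iE\omega(s\xi_i)=O(sD)$, which is the first assertion.

For $y\ge-1$ we have $e^{-y}-1+y=O(\omega(y))$.
Hence $Ee^{-s\Xi}\le e^{O(sD)}=1+O(sD)$.
As $y_-^2/2\le e^{-y}-1+y$ for all $y$, we get $E\Xi_-^2=O(D/s)$, and so $E(x-\Xi)_+^2=O(D(D+h))$.
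The second assertion now follows from $D^2\le P(\Xi<x)E(x-\Xi)_+^2$.
\end{proof}

The mode of a unimodal variable is controlled by its spread above the median.
\begin{lemma}\label{Lemma:mode}
If $Y$ is unimodal with mode $\theta$ and median $\nu$, then $|\theta-\nu|\le4E(Y-\nu)_+$.
\end{lemma}
\begin{proof}
If $\nu<\theta$, then the density is non-decreasing on $[\nu,\theta)$, so $E(Y-\nu\mid Y\ge\nu)\ge(\theta-\nu)/2$.
If $\nu>\theta$, then $P(Y>\nu)=\frac12$, and the density is at most $\frac1{2(\nu-\theta)}$ on $(\nu,\infty)$.
Hence $E(Y-\nu\mid Y>\nu)\ge(\nu-\theta)/2$.
\end{proof}

The remaining lemmas were used for Theorem \ref{Thm:large}.
The next one is the usual Lagrange multiplier argument for moment problems, applied to the class $\mcC$.
\begin{lemma}\label{Lemma:critical}
For every system with $Q>0$ there is a critical system with the same $\tau$, no larger $m$ and no smaller $Q$.
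\end{lemma}
\begin{proof}
Discard the variables of mean zero, and let $u_i\in(0,1]$ be the remaining means.
The laws in $\mcC$ with mean at most $u_i$ form a weakly compact set.
Indeed, $EV\le2u_i+4$, so the corresponding triples $(Y,U,V)$ are tight, and the defining conditions pass to weak limits.
Since $Q$ is upper semicontinuous, we can choose a system that maximizes $Q$ subject to $EY_i\le u_i$, with $\tau$ fixed.

Fix $i$.
The set $\mcC$ is convex, so the supremum of $EH_i(Y)$ over the laws in $\mcC$ with mean at most $u$ is a concave non-decreasing function of $u\ge0$.
A supporting line at $u_i$ gives $\lambda_i\ge0$ and $\alpha\le Q$ such that
\begin{equation}\label{Eq:Lagrange}
EH_i(Y)\le\alpha+\lambda_iEY
\end{equation}
for every law in $\mcC$, with equality for $Y_i$.
Taking $Y=bU$ gives the first inequality in \eqref{Eq:crit1}.
Letting $b\to\infty$ shows that $\lambda_i>0$, because $Q<1$.

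The conditional laws of $Y_i$ given $V_i=a$ belong to $\mcC$, so almost all of them give equality in \eqref{Eq:Lagrange}.
Choose such a law with mean at most $1$.
It has $a\le6$, so it is supported in $[0,8]$, and it gives mass at least $\frac12$ to $[0,2]$.
Hence $2\alpha\le H_i(2)+H_i(8)$.
Taking $Y=2+24U$ in \eqref{Eq:Lagrange} gives $H_i(2)+3H_i(8)\le4\alpha+56\lambda_i$.
These two inequalities, and the choice $Y=2$, show that
\[
-2\lambda_i\le\alpha-H_i(2)\le28\lambda_i.
\]
The second inequality in \eqref{Eq:crit1} follows, as $Q\le\alpha+\lambda_i$.
The first inequality in \eqref{Eq:crit2} follows by taking $Y=2+bU$.
For almost every $a$, the equality for the conditional law gives $EH_i(aU+2)\ge\alpha+\lambda_i(a/2-2)$.
This implies the second inequality in \eqref{Eq:crit2}, which extends to the whole support of $V_i$ by continuity.
\end{proof}

The following estimate supplies the constant $\frac25$ in Step 4, where it had to exceed $\frac13$.
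\begin{lemma}\label{Lemma:zerobias}
There is an absolute constant $L$ such that, in every critical system and for every $i$ with $\sigma_i>0$,
\[
\sigma_i^2\bigl(EH_i(Y_i^*+L)-Q\bigr)\ge\lambda_i\Bigl(\frac25\beta_i-L\sigma_i^2\Bigr)_+.
\]
\end{lemma}
\begin{proof}
We take $L\ge7$, and apply \eqref{Eq:zerobias} to $f(x)=H_i(x+L)-H_i(2)$.
Here $f(x)\ge h_i(x+2)\ge0$ for $x\ge0$, so $\Gamma=\xi_i\int_{m_i}^{Y_i}f$ is non-negative.
Given $V_i=a\ge3$, we have $Y_i\ge aU_i-2$, so $\Gamma\ge(aU_i-3)\int_3^{aU_i}h_i$ whenever $aU_i\ge3$.
Integrating over $U_i$ gives
\[
E(\Gamma\mid V_i=a)\ge\frac1a\int_0^a\frac{a^2-x^2}2h_i(x)\,dx-3ah_i(a).
\]
For $0\le y\le1$ we have
\[
\int_y^1\frac{1-x^2}2\,dx-\frac38(1-y)+\frac1{12}=\frac{(y+1)(2y-1)^2}{24}\ge0.
\]
Apply this to the level sets of the non-decreasing function $h_i$.
We obtain
\[
E(\Gamma\mid V_i=a)\ge\frac{3a}8\int_0^ah_i-\Bigl(\frac{a^2}{12}+3a\Bigr)h_i(a).
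\]
Using \eqref{Eq:crit2} with $b=a+\sqrt a$ shows that $h_i(a)\le\lambda_i(a+O(\sqrt a))$.
Hence $E(\Gamma\mid V_i=a)\ge\lambda_i(\frac5{48}a^3-O(a^{5/2}))$.
On the other hand, $E(|\xi_i|^3\mid V_i=a)=\frac14a^3+O(a^2)$.
Since $\frac5{48}>\frac1{10}$, there is an absolute constant $a_0$ such that
\[
E(\Gamma\mid V_i=a)\ge\tfrac25\lambda_iE(|\xi_i|^3\mid V_i=a)\qquad(a\ge a_0).
\]
If $V_i<a_0$, then $|\xi_i|^3\le(a_0+2)\xi_i^2$.
Thus $\sigma_i^2Ef(Y_i^*)\ge\lambda_i(\frac25\beta_i-(a_0+2)\sigma_i^2)$.
Take $L=a_0+31$.
By \eqref{Eq:crit1}, the lemma is proved in the case $\frac25\beta_i\ge L\sigma_i^2$.

In the other case, $\sigma_i^4\le2\beta_i$ gives $\sigma_i^2\le5L\le(L-1)^2$.
For $y\ge L$, \eqref{Eq:zerobias} then yields
\[
P(Y_i^*>y-L+1)=\sigma_i^{-2}E\bigl(\xi_i(Y_i-y+L-1)_+\bigr)\ge P(Y_i>y).
\]
Since also $Y_i^*\ge0$, the variable $Y_i^*+L$ stochastically dominates $Y_i$.
So $EH_i(Y_i^*+L)\ge EH_i(Y_i)=Q$.
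\end{proof}

In the last two lemmas, $w$ is a compactly supported probability measure on $[0,\infty)$, and $W$ is defined by \eqref{Eq:K}.
Thus $W$ has mean $0$, variance $1$, a Gaussian part of variance $v=w(\{0\})$, and L\'evy measure
\[
\pi(dx)=\int_{a>0}3a^{-3}1_{[0,a]}(x)\,w(da)\,dx.
\]
\begin{lemma}\label{Lemma:logconcave}
The distribution function $F$ of $W$ is log-concave.
\end{lemma}
\begin{proof}
Log-concavity is preserved by translations and weak limits.
Moving the mass of $w$ on $[0,\varepsilon]$ to $\varepsilon$, we approximate $W$ by translates of compound Poisson variables whose jumps have a non-increasing density.
These are in turn limits of finite sums of independent variables of the form $UV$ with $V\ge0$.
Such a variable has a concave distribution function on $[0,\infty)$, so it is distributed as $g(U)$ with $g$ convex.
The set of points $(u_1,\dotsc,u_N,x)\in(0,1)^N\times\mbbR$ with $\sum_jg_j(u_j)\le x$ is convex.
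By Pr\'ekopa's theorem \cite{Prekopa}, the volume of its section at $x$ is log-concave in $x$.
\end{proof}

The final lemma is the central point in the proof of Theorem \ref{Thm:large}.
It rests on expressing both $P(W\le0)$ and $P(W>0)$ through exponential tilting.
\begin{lemma}\label{Lemma:key}
Suppose that $\lambda=F'(0)$ exists.
Put $H(x)=F(0)-F(-x)$ and $J(x)=\lambda x^2/2-\int_0^xH$.
Suppose that $J\ge0$ on $[0,\infty)$ and $J=0$ on $\supp w$.
Then either $W$ is standard normal, or $F(0)>\frac12$.
\end{lemma}
\begin{proof}
We may assume that $\bar a=\int a\,w(da)$ is positive.
Since $0<F(0)<1$, log-concavity gives $\lambda>0$.

First we bound $J$.
Let $a>0$ belong to $\supp w$.
As $J$ has a minimum at $a$, we have $H(a-)\ge\lambda a\ge H(a+)$, so $\lambda a=H(a)\le F(0)$.
By log-concavity,
\[
H(x)\ge F(0)\bigl(1-e^{-\lambda x/F(0)}\bigr)\ge\lambda x-\frac{\lambda x^2}{2a}.
\]
Also $J(x)=\int_x^a(H(y)-\lambda y)\,dy\le\lambda(a-x)^2/2$ for $x\le a$.
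Thus $j_a(t)=J(at)/(\lambda a^2)$ satisfies
\[
0\le j_a(t)\le\min\Bigl(\frac{t^3}6,\frac{(1-t)^2}2\Bigr)\qquad(0\le t\le1).
\]
We put $j_0=0$.
Using the first bound for $t\le\frac23$ and the second for $t\ge\frac23$, we get
\begin{equation}\label{Eq:j}
\begin{gathered}
\int_0^1j_a\le\frac7{486},\qquad\int_0^1tj_a(t)\,dt<\frac1{100},\\
3\int_0^1\frac{e^{-t}j_a(t)}{1-t}\,dt\le3e^{-2/3}\Bigl(\frac2{81}+\frac1{36}\Bigr)<0.081.
\end{gathered}
\end{equation}

Next we tilt.
The function $s\mapsto E(e^{sW-K(s)};\,W>0)$ increases from $0$ to $1$.
Its derivative is $e^{-K(s)}A(s)$, where $A(s)=E((W-K'(s))e^{sW};\,W>0)$.
Therefore
\begin{equation}\label{Eq:tilt}
F(0)=\int_0^\infty e^{-K}A,\qquad1-F(0)=\int_{-\infty}^0e^{-K}A.
\end{equation}
We have $K'(s)=vs+\int x(e^{sx}-1)\,\pi(dx)$.
We use the standard identity
\[
EWf(W)=vEf'(W)+\int xE\bigl(f(W+x)-f(W)\bigr)\,\pi(dx)
\]
for $f(y)=e^{sy}\min(1,(1+y/\varepsilon)_+)$, subtract $K'(s)Ef(W)$, and let $\varepsilon\to0$.
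Dominated convergence applies, since $F$ is Lipschitz near $0$.
The result is
\begin{align*}
A(s)&=v\lambda+\int x\int_0^xe^{s(x-y)}\,dH(y)\,\pi(dx)\\
&=v\lambda+\int_{a>0}\frac3{a^3}\int_0^ak\,dH\,w(da),\qquad k(y)=\int_y^axe^{s(x-y)}\,dx.
\end{align*}
If $dH$ is replaced by $\lambda\,dy$, this expression becomes $\lambda K'(s)/s$.
Now $k(a)=0$, $k''(y)=(as-1)e^{s(a-y)}$, and $J(0)=J'(0)=J(a)=0$.
Two integrations by parts give $\int_0^ak\,dH=\lambda\int_0^ak-\int_0^ak''J$.
Hence
\begin{equation}\label{Eq:A}
\frac{A(s)}\lambda=\frac{K'(s)}s+B(s),\qquad B(s)=3\int(1-as)\int_0^1j_a(t)e^{as(1-t)}\,dt\,w(da).
\end{equation}

At $s=0$, \eqref{Eq:A} and \eqref{Eq:j} give $EW_-=EW_+\le(1+\frac7{162})\lambda$.
We also have $\lambda b^2/2\ge\int_0^bH\ge bF(0)-EW_-$, and $b=F(0)/\lambda$ gives $F(0)^2\le2\lambda EW_-$.
So $F(0)/\lambda<\frac32$, and $\supp w\subset[0,\frac32]$.

For $s>0$ put $E_\pm(s)=e^{-K(\pm s)}$ and $\Delta=E_--E_+\ge0$.
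Integration by parts gives $\int_0^\infty e^{-K}K'(s)s^{-1}\,ds=\int_0^\infty(1-E_+)s^{-2}\,ds$, and similarly on the negative half-line.
Thus \eqref{Eq:tilt} and \eqref{Eq:A} yield
\begin{equation}\label{Eq:difference}
\frac{2F(0)-1}\lambda=\int_0^\infty\Bigl(\frac\Delta{s^2}-\bigl(B(-s)-B(s)\bigr)E_+\Bigr)ds-\int_0^\infty B(-s)\Delta\,ds.
\end{equation}

Consider the first integral.
We have
\begin{gather*}
\frac\Delta{s^2}\ge E_+\frac{K(s)-K(-s)}{s^2}=6E_+\int\sum_{r\text{ odd}}\frac{(as)^r}{(r+3)!}\,w(da),\\
B(-s)-B(s)=6\int\sum_{r\text{ odd}}b_r(a)(as)^r\,w(da),
\end{gather*}
where
\[
b_r(a)=\int_0^1j_a(t)\Bigl(\frac{(1-t)^{r-1}}{(r-1)!}-\frac{(1-t)^r}{r!}\Bigr)dt\le\int_0^1\frac{t^3(1-t)^{r-1}}{6(r-1)!}\,dt=\frac1{(r+3)!}.
\]
Moreover $b_1(a)<\frac1{100}$ by \eqref{Eq:j}.
So the integrand is at least $6(\frac1{24}-\frac1{100})\bar asE_+=0.19\,\bar asE_+$.
As $\chi(\frac94)=0.976\ldots<1$, we have $K(s)\le s^2$ for $0\le s\le\frac32$.
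The first integral in \eqref{Eq:difference} is therefore at least
\[
0.19\,\bar a\,\frac{1-e^{-9/4}}2>0.084\,\bar a.
\]

Consider the second integral.
For $u\ge0$ we have $(1+u)e^{-u(1-t)}\le e^{-t}/(1-t)$, so $B(-s)<0.081$ by \eqref{Eq:j}.
To bound $\int_0^\infty\Delta$, we compare $E_+$ and $E_-$ with $e^{-s^2/2}$.
First,
\[
\int_0^\infty(e^{-s^2/2}-E_+)\,ds\le\int_0^\infty e^{-s^2/2}\Bigl(K(s)-\frac{s^2}2\Bigr)ds\le\bar a\sum_{r\ge1}c_r,
\]
where $c_r=\frac{3(3/2)^{r-1}}{(r+3)!}\int_0^\infty s^{r+2}e^{-s^2/2}\,ds$.
Here $c_1=\frac14$, $c_2<0.142$ and $c_{r+2}/c_r=\frac{9(r+3)}{4(r+4)(r+5)}\le0.3$.
Hence $\sum_rc_r\le0.56$.

Second, $2\chi(-u)=\int_0^13(1-t)^2e^{-ut}\,dt$, so $\chi$ is convex.
The law with density $3(1-t)^2$ is stochastically smaller than the exponential law of mean $\frac13$, so $2\chi(-u)\ge1/(1+u/3)$ for $u\ge0$.
With $p=\bar a/3\le\frac12$, Jensen's inequality gives $K(-s)\ge s^2/(2+2ps)$.
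Inverting the last function, we obtain
\[
\int_0^\infty E_-\le\int_0^\infty e^{-y}\Bigl(py+\sqrt{p^2y^2+2y}\Bigr)dy\le\int_0^\infty e^{-y}\Bigl(py+\sqrt{2y}+\frac{p^2y^{3/2}}{2\sqrt2}\Bigr)dy.
\]
The last integral is at most $\int_0^\infty e^{-s^2/2}\,ds+p+p^2/2$, and $p+p^2/2\le0.42\,\bar a$.

Altogether $\int_0^\infty\Delta\le0.98\,\bar a$, so the second integral in \eqref{Eq:difference} is less than $0.08\,\bar a$.
Hence $2F(0)-1>0.004\,\lambda\bar a>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAMM} A. Alqasem, H. Aravinda, A. Marsiglietti and J. Melbourne, \emph{On a conjecture of Feige for discrete log-concave distributions}, SIAM J. Discrete Math. 38 (2024), 93--102.

\bibitem{Billingsley} P. Billingsley, \emph{Probability and measure}, 3rd ed., Wiley, 1995.

\bibitem{Brady} Z. Brady, \emph{General divisor function inequalities and the third cumulant}, arXiv:1509.04331.

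\bibitem{DJ} S. Dharmadhikari and K. Joag-Dev, \emph{Unimodality, convexity, and applications}, Academic Press, 1988.

\bibitem{Feige} U. Feige, \emph{On sums of independent random variables with unbounded variance and estimating the average degree in a graph}, SIAM J. Comput. 35 (2006), 964--984.

\bibitem{Fu} W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang and Z. Zhou, \emph{Sharp small-deviation inequalities for sums of independent nonnegative random variables}, arXiv:2607.23980.

\bibitem{GR} L. Goldstein and G. Reinert, \emph{Stein's method and the zero bias transformation with application to simple random sampling}, Ann. Appl. Probab. 7 (1997), 935--952.

\bibitem{Grunbaum} B. Gr\"unbaum, \emph{Partitions of mass-distributions and of convex bodies by hyperplanes}, Pacific J. Math. 10 (1960), 1257--1261.

\bibitem{HN} Y. Han and Z. Nie, \emph{A sharp refinement of Samuels' inequality via cap moves}, arXiv:2608.22816.

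\bibitem{Kwapien} S. Kwapie\'n, \emph{A remark on the median and the expectation of convex functions of Gaussian vectors}, Probability in Banach Spaces 9, Birkh\"auser, 1994, 271--272.

\bibitem{Ling} Z. Ling, \emph{On Samuels' conjecture}, arXiv:2608.18392.

\bibitem{NW} Z. Nie and J. Wei, \emph{On Feige's conjecture}, arXiv:2607.24528.

\bibitem{Paulin} R. Paulin, \emph{On some conjectures of Samuels and Feige}, arXiv:1703.05152.

\bibitem{Prekopa} A. Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) 34 (1973), 335--343.

\bibitem{Samuels} S. M. Samuels, \emph{On a Chebyshev-type inequality for sums of independent random variables}, Ann. Math. Statist. 37 (1966), 248--259.

\end{thebibliography}

\end{document}
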